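# Age of Information in Multiple Sensing with Purging of Obsolete Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several servers report on one source, an update delivered by one of them can make updates queued at the others obsolete. We study what happens to first-come-first-serve (FCFS) servers when such updates are purged. Server $j$ samples the source according to a Poisson process of rate $\lambda_j$ and has exponential service times of rate $\mu_j$. Each delivery instantly removes all older updates from all $n$ servers. We prove that this network is stable if and only if $\sum_j\mu_j/\lambda_j>1$, so it can be stable even when every server is overloaded. For every stable network, we find the exact tail exponent of the age of information and determine the average age up to absolute constant factors. For homogeneous servers, we give a formula for the average age that is asymptotically exact as $n\to\infty$, uniformly over the stability region. At a fixed service rate, purging lowers the minimum average age from order $n^{-1/2}$ to order $n^{-1}$. It also raises the optimal load per server from $1/2+o(1)$ to order $n$.

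## I. Introduction

A monitor often hears about the same quantity through several channels. A weather station may be fed by many sensors, and a trader may follow one price through several providers. The freshness of the monitor's knowledge is measured by the age of information (AoI) [1], which is the time since the generation of the newest update it holds.

Javani, Zorgui and Wang [2], [3] model this situation as a *multiple sensing* network. In it, $n$ servers sample a source independently, and each sends its samples through its own queue. They derive the average AoI for last-come-first-serve queues with preemption in service (LCFS). Their analysis uses *fake preemption*: after a delivery, all older updates in the network are treated as if they had been removed. Under LCFS this does not change the age, so the servers need not carry it out. They also simulate FCFS queues and observe that the best load per server stays near $1/2$.

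In this paper, we ask what happens when the removal is real and the queues are FCFS. An obsolete update in an FCFS queue delays the fresh updates behind it, so removing it matters. The removal also couples the queues, because a completion at one server can clear the backlog of another.

Obsolete updates in parallel servers were studied in [4], and preemptive parallel servers were analyzed in [5] by the stochastic hybrid system (SHS) method of [6]. The AoI distribution of one FCFS queue is derived in [7]. For parallel FCFS queues, tail bounds are given in [8], and the exact average AoI of two queues is given in [9]. In both works, obsolete updates are still served. The idea of discarding them is not new. The closest work we know is that of Akar and Ulukus [10], who preempt obsolete updates in a two-server generate-at-will system. See also [11] for LCFS queues. No FCFS backlog can form in those models. In redundancy systems [12], a completion cancels the copies of one job, whereas here it cancels arbitrarily many distinct updates. We are not aware of an earlier analysis of unbounded FCFS queues coupled in this way.

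Our results are for one source, Poisson sampling, exponential service and instantaneous purging. For $n$ homogeneous servers, the network is stable exactly when the load $\rho=\lambda/\mu$ of each server is below $n$. As $n\to\infty$, its average AoI is asymptotic to the mean of the LCFS age distribution reweighted by $e^{\lambda x}$. In particular, purging closes the gap between FCFS and LCFS in this limit, at every fixed load. We also prove that the optimal load without purging tends to $1/2$, which explains the observation in [2] for large $n$. For heterogeneous servers and any $n$, we obtain the stability region, the tail exponent, and the average AoI up to absolute constant factors. As a consequence, suitably capping the sampling rates brings FCFS with purging within a factor $26$ of LCFS.

Section II describes the model and proves four lemmas. Section III treats homogeneous networks and their optimal arrival rate. Section IV treats heterogeneous networks, and Section V concludes.

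## II. System Model and Preliminaries

Notation: we write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The last operation acts on vectors coordinatewise. $\mathrm{Exp}(\lambda)$ is the exponential distribution of rate $\lambda$, and $\mathbb E[U;B]=\mathbb E[U\mathbf 1_B]$.

### A. Network Model

Fresh updates arrive at server $j\in[n]$ as a Poisson process of rate $\lambda_j>0$. They wait in an unbounded FCFS queue and have $\mathrm{Exp}(\mu_j)$ service times, where $\mu_j>0$. All arrival processes and service times are independent. The network is *homogeneous* if $\lambda_j=\lambda$ and $\mu_j=\mu$ for all $j$.

When the monitor receives an update, it broadcasts the update's generation time. Every server then immediately *purges* all older updates, including an older update in service.

Let $u(t)$ be the generation time of the monitor's update, and let $A(t)=t-u(t)$ be the AoI. We start from empty queues and $u(0)=0$. At time $t$, server $j$ holds exactly its arrivals in $(u(t),t]$.

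By memorylessness, we may give server $j$ an independent Poisson process of *ticks* of rate $\mu_j$. At a tick, the server delivers its oldest update if it has one. Let $N_j(v)$ be its first arrival time strictly after $v$. A tick at time $t$ acts by

$$
u\mapsto\begin{cases}N_j(u),&N_j(u)\le t,\\ u,&\text{otherwise.}\end{cases}\tag{1}
$$

In the second case we call the tick *idle*.

The map (1) is nondecreasing in $u$, so we can use the construction of Loynes [13]. Extend the Poisson processes to the whole line, and let $u_T$ be the process started from $u_T(-T)=-T$. Then $-u_T(0)$ has the law of $A(T)$ and increases with $T$ to a limit $A\in[0,\infty]$. The average AoI is

$$
\Delta=\mathbb E A=\lim_{t\to\infty}\mathbb E A(t).
$$

We call the network *stable* if $A<\infty$ almost surely. Equivalently, the limiting queue lengths are finite. In that case $u_T(t)$ is eventually constant in $T$, because bounded intervals contain finitely many arrivals. Thus $u_T$ eventually agrees with a stationary process on any bounded interval. The states considered below therefore converge in total variation.

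Let $A_L$ denote the stationary AoI of the LCFS network of [2] with the same rates, and put $\Delta_L=\mathbb E A_L$. In that network, a tick brings the monitor up to the server's *latest* arrival. Using the same ticks and arrivals in both networks gives $\Delta\ge\Delta_L$. Looking back to each server's last tick, and then to the arrival preceding it, gives the known representation (cf. [7], [8])

$$
A_L\overset{d}{=}\min_{j\in[n]}(X_j+Y_j),\tag{2}
$$

where the variables $X_j\sim\mathrm{Exp}(\lambda_j)$ and $Y_j\sim\mathrm{Exp}(\mu_j)$ are independent. Dropping the index $j$, the survival function and density of $X+Y$ are

$$
S(x)=e^{-\mu x}\bigl(1+\mu q(x)\bigr),\qquad p(x)=\lambda\mu e^{-\mu x}q(x),\qquad q(x)=\int_0^xe^{-(\lambda-\mu)y}dy.\tag{3}
$$

The hazard rate $p/S$ is increasing, so $S$ is log-concave.

### B. SHS Description

We do not track the queue contents. Instead, let $z_j(t)$ be the smaller of $A(t)$ and the time since the last idle tick of server $j$. If there has been no idle tick, put $z_j(t)=A(t)$. Write $\mathbf z=(z_1,\dots,z_n)$.

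**Lemma 1.** *(a) The process $(A,\mathbf z)$ is Markov. All coordinates grow at unit rate. At rate $\mu_j$, an independent $\xi\sim\mathrm{Exp}(\lambda_j)$ is drawn and the transition in Table I occurs. Given $(A,\mathbf z)$, queue $j$ is empty with probability $e^{-\lambda_jz_j}$.*

*(b) On the event $\{A\ge y\}$, we have $\mathbb P(z_j\ge y\mid A)\ge e^{-\mu_jy}$.*

*These statements hold at every time, and also in stationarity if the network is stable.*

| Condition | Tick of server $j$ | Transition |
|---|---|---|
| $\xi\le z_j$ | delivers an update of age $y=z_j-\xi$ | $(A,\mathbf z)\mapsto(y,\mathbf z\wedge y)$ |
| $\xi>z_j$ | is idle | $z_j\mapsto0$ |

Table I. Transitions of the SHS.

*Proof.* (a) Condition on the ticks and the path of $u$ up to time $t$. We claim that server $j$ has no arrival in $(u(t),t-z_j(t)]$, and that its arrivals after $t-z_j(t)$ are still Poisson, independently over $j$.

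This follows by induction over ticks. A tick of server $j$ reveals only its first arrival after $t-z_j$, or the fact that there is none up to $t$. The later arrivals of that server remain Poisson. For $k\ne j$, the boundary $t-z_k$ may move forward to the new value of $u$. That value is independent of the unrevealed arrivals of server $k$, so the claim is preserved. Part (a) follows.

(b) Generate the ticks of server $j$ from two independent Poisson processes of rate $\mu_j$. Use the first while its queue is nonempty and the second while it is empty. This does not change the law of the system, and $A(t)$ is independent of the second process. If $A(t)\ge y$ and the second process has no point in $(t-y,t]$, then $z_j(t)\ge y$.

The stationary statements follow by convergence in total variation. ∎

### C. Bounds on the Age Distribution

The first bound does not assume stability. Its proof ends with the time reversal and exponential change of measure that are standard for reflected processes [14].

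**Lemma 2.** *Let $s>0$ and $x\in(0,\infty]$ satisfy*

$$
\sum_{j=1}^n\min\Bigl\{\lambda_j,\ \lambda_j\mu_jx,\ \frac{\mu_js}{\lambda_j+s}\Bigr\}\le s.\tag{4}
$$

*Then $\mathbb P(A\ge y)\ge e^{-sy}(1-y/x)$ for $0<y<x$, where $y/\infty=0$.*

*Proof.* Split $[n]$ into sets $\mathcal I,\mathcal R,\mathcal D$ according to whether the first, second or third term attains the minimum, breaking ties arbitrarily. We construct a system that is always at least as fresh as ours.

We first define *reset times*. Every arrival at a server in $\mathcal I$ is a reset time. A tick of $j\in\mathcal R$ at time $t$ is a reset time if server $j$ has an arrival in $(t-x,t]$ that is later than its previous tick.

Given the ticks, the latter events are independent, and each has probability at most $1\wedge\lambda_jx$. Declare further ticks of $j$ to be resets at random, so that this probability is exactly $1\wedge\lambda_jx$. The resets from server $j$ are then Poisson with rate at most $\lambda_j\mu_jx$. By (4), we can add independent resets so that the total reset rate is

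$$
\kappa=s-\sum_{j\in\mathcal D}\frac{\mu_js}{\lambda_j+s}.
$$

The resets are independent of the ticks and arrivals of the servers in $\mathcal D$.

Define a nondecreasing process $\hat u$ with $\hat u(0)=0$ by three rules:

- At a reset time $t$, set $\hat u=t$.
- At a tick of $j\in\mathcal D$ at time $t$, replace $\hat u$ by $N_j(\hat u)\wedge t$.
- At other times, raise $\hat u$ only as needed to keep $\hat u(t)\ge t-x$.

We claim that $u\le\hat u$. Ticks in $\mathcal D$ preserve this inequality by monotonicity. An update delivered from $\mathcal I$ was generated at a reset time. An update delivered from $\mathcal R$ at time $t$ was either generated by time $t-x$, or the first tick of its server after its generation was a reset. This proves the claim.

Hence $Z(t)=t-\hat u(t)\le A(t)$. As in Lemma 1, the arrivals in $\mathcal D$ after $\hat u$ remain Poisson. So $Z$ has the law of a process that grows at unit rate up to a ceiling $x$ and has two kinds of jumps. It jumps to $0$ at rate $\kappa$. For each $j\in\mathcal D$, it jumps to $(Z-\xi)^+$ at rate $\mu_j$, with an independent $\xi\sim\mathrm{Exp}(\lambda_j)$.

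Fix $t$, and let $W_r$ be $r$ minus the sum of the variables $\xi$ drawn in $[t-r,t]$. Extend $W$ to a Lévy process on $[0,\infty)$. Let $\tau$ be the first time that $W$ reaches $y$ or falls below $y-x$.

Suppose that $\tau\le t$, that $W_\tau=y$, and that $[t-\tau,t]$ contains no reset. On this interval, the path $v\mapsto y-W_{t-v}$ starts at $0$, stays in $[0,x]$ and ends at $y$. It is driven by the same increments as $Z$, so it stays below $Z$. Thus $Z(t)\ge y$. Letting $t\to\infty$ gives

$$
\mathbb P(A\ge y)\ge\mathbb E[e^{-\kappa\tau};\ \tau<\infty,\ W_\tau=y].
$$

Since $\mathbb Ee^{sW_r}=e^{\kappa r}$, the martingale $e^{sW_r-\kappa r}$ defines a new measure $\mathbb Q$. The right side above equals $e^{-sy}\,\mathbb Q(\tau<\infty,W_\tau=y)$. Under $\mathbb Q$, the process $W$ is Lévy with mean rate

$$
1-\sum_{j\in\mathcal D}\frac{\lambda_j\mu_j}{(\lambda_j+s)^2}>0,
$$

where positivity follows from $\kappa\ge0$. Thus $\tau<\infty$ almost surely under $\mathbb Q$, which settles the case $x=\infty$.

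For finite $x$, the stopped process is a $\mathbb Q$-submartingale bounded above by $y$. Therefore

$$
0\le\mathbb E_{\mathbb Q}W_\tau\le y-x\,\mathbb Q(W_\tau\ne y).
$$

This gives $\mathbb Q(W_\tau=y)\ge1-y/x$. ∎

The next lemma is a converse to the case $x=\infty$.

**Lemma 3.** *If $s>0$ and $\sum_j\min\{\lambda_j,\ \mu_js/(\lambda_j+s)\}>s$, then $\mathbb Ee^{sA}<\infty$.*

*Proof.* For $\varepsilon>0$, put $\phi_j(z)=1+e^{-\lambda_jz}/\varepsilon$ and

$$
V(A,\mathbf z)=e^{sA}\prod_{k=1}^n\phi_k(z_k).
$$

Choose $K$ with $\prod_k\phi_k(K)\le1+\varepsilon$, and write $\phi_j(z_j)=1+c_j$. The growth of $A$ changes $V$ at rate $sV$. The growth of $z_j$ changes it at rate $-\lambda_jc_jV/(1+c_j)$. A tick of server $j$ has three possible outcomes.

**Case I.** The tick is idle. This has probability $\varepsilon c_j$ and multiplies $V$ by $(1+1/\varepsilon)/(1+c_j)$.

**Case II.** An update of age $y\ge K$ is delivered. We have $A-y\ge\xi$ and $\phi_j(y)\le\phi_j(K)$. For $k\ne j$, we have $\phi_k(z_k\wedge y)\le\phi_k(K)\phi_k(z_k)$. So $V$ is multiplied by at most $(1+\varepsilon)e^{-s\xi}/(1+c_j)$.

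**Case III.** An update of age $y<K$ is delivered. The new value of $V$ is at most $C=e^{sK}(1+1/\varepsilon)^n$.

Let $M=\sum_j\mu_j$, and let $\mathcal L$ be the generator of the SHS. Using $\mathbb Ee^{-s\xi}=\lambda_j/(\lambda_j+s)$, we obtain

$$
\mathcal LV\le\left[s-\sum_j\frac{c_j(\lambda_j-\varepsilon\mu_j)+\bigl(\frac{\mu_js}{\lambda_j+s}-\varepsilon\mu_j\bigr)}{1+c_j}\right]V+MC.
$$

The $j$-th summand is a weighted average of two numbers, so it is at least $\min\{\lambda_j,\mu_js/(\lambda_j+s)\}-\varepsilon\mu_j$. For small $\varepsilon$, it follows that $\mathcal LV\le-\delta V+MC$ with $\delta>0$.

The state at time $t$ lies in $[0,t]^{n+1}$, so Dynkin's formula applies. It shows that $\mathbb EV$ is bounded in $t$. Since $V\ge e^{sA(t)}$, monotone convergence completes the proof. ∎

To bound the average AoI from above, we use level crossings. Define

$$
\eta_j(x)=\lambda_j\mu_j\int_0^xe^{-(\lambda_j+\mu_j)y}dy,\qquad G_j(x)=\mathbb E[e^{-\lambda_j(A-x)};A>x].
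$$

**Lemma 4.** *In a stable network, $A$ has density $f=\sum_jf_j$, where*

$$
f_j(x)=\mu_j\,\mathbb E\bigl[e^{-\lambda_j(z_j-x)^+}-e^{-\lambda_jz_j};\ A>x\bigr].\tag{5}
$$

*If $\pi_j$ is the stationary probability that queue $j$ is empty, then*

$$
f_j(x)\ge\eta_j(x)G_j(x),\tag{6}
$$

$$
f_j(x)\ge\mu_j\bigl(G_j(x)-\min\{\pi_j,e^{-\lambda_jx}\}\bigr).\tag{7}
$$

*Proof.* By Table I, $f_j(x)$ is the rate at which server $j$ takes the age from above $x$ to at most $x$. For $a>0$, the bounded stationary process $A\wedge a$ rises at mean rate $\mathbb P(A<a)$ and falls at mean rate $\int_0^af(x)dx$. These rates are equal, so $f$ is the density.

On $\{A>x\}$, the integrand in (5) equals

$$
e^{-\lambda_j(z_j-x)^+}\int_0^x\lambda_je^{-\lambda_jy}\mathbf 1\{z_j\ge y\}\,dy.
$$

The first factor is at least $e^{-\lambda_j(A-x)}$. Conditioning on $A$ and applying Lemma 1(b) gives (6).

For (7), note that $\mathbb E[e^{-\lambda_jz_j};A>x]$ is the probability that queue $j$ is empty and $A>x$. This is at most $\pi_j$. It is also at most $e^{-\lambda_jx}$, since on this event server $j$ had no arrival in the last $x$ time units. ∎

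We will integrate these bounds using the convex function

$$
h_\lambda(w)=\int_0^w(w-v)e^{-\lambda v}dv=\frac{\lambda w-1+e^{-\lambda w}}{\lambda^2}.
$$

If $\Delta<\infty$ and $a\ge0$, Fubini's theorem and Jensen's inequality give

$$
\int_a^\infty(x-a)G_j(x)\,dx=\mathbb E\,h_{\lambda_j}\bigl((A-a)^+\bigr)\ge h_{\lambda_j}\bigl(\mathbb E(A-a)^+\bigr).\tag{8}
$$

## III. AoI in Homogeneous Networks

### A. Average AoI with Many Servers

In this section $n\ge2$ and $\rho=\lambda/\mu$, and we drop server indices where possible. For $\rho<n$, define

$$
\widetilde\Delta=\frac{\mathbb E[A_Le^{\lambda A_L}]}{\mathbb E[e^{\lambda A_L}]}.
$$

This quantity is explicit, since $\mathbb P(A_L>x)=S(x)^n$. It is finite because $n\min\{\lambda,\mu\}>\lambda$. We also define

$$
w_\theta(x)=(1-e^{-\theta x})\exp\Bigl(\frac{1-e^{-\theta x}}{\theta}\Bigr),\qquad
F(\theta)=\frac{\int_0^\infty xe^{-(1-\theta)x}w_\theta(x)\,dx}{\int_0^\infty e^{-(1-\theta)x}w_\theta(x)\,dx},
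$$

the first for $0<\theta\le1$ and the second for $0<\theta<1$.

**Theorem 1.** *The homogeneous network with purging is stable if and only if $\rho<n$. Its average AoI satisfies*

$$
\lim_{n\to\infty}\ \sup_{0<\rho<n}\ \bigl|\Delta/\widetilde\Delta-1\bigr|=0.\tag{9}
$$

*Moreover, along any sequence of stable networks with $n\to\infty$ and $\rho/n\to\theta$,*

$$
\Delta\sim\begin{cases}\Delta_L,&\theta=0,\\ F(\theta)/(n\mu),&0<\theta<1,\\ 1/(n\mu-\lambda),&\theta=1.\end{cases}\tag{10}
$$

*Proof.* If $\rho\ge n$, Lemma 2 applies with $x=\infty$ and every $s>0$, so $A=\infty$ almost surely. If $\rho<n$, Lemma 3 applies for small $s$, so $\Delta<\infty$.

Choose the time unit so that $n\mu=1$. Then $\lambda=\rho/n\in(0,1)$. By compactness, (9) follows once we prove (10) for both $\Delta$ and $\widetilde\Delta$. We begin with three estimates.

First, Lemma 2 with $s=1-\lambda$ and $x=\infty$ gives

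$$
\mathbb P(A\ge y)\ge e^{-(1-\lambda)y}.\tag{11}
$$

Put $J=\int_0^\infty x\min\{\pi_1,e^{-\lambda x}\}dx$, so that $J\le\lambda^{-2}$. By (7) and (8) with $a=0$,

$$
\Delta\ge h_\lambda(\Delta)-J\ge\Delta/\lambda-\lambda^{-2}-J.
$$

Together with (11), this yields

$$
1\le(1-\lambda)\Delta\le\frac1\lambda+\lambda J\le\frac2\lambda.\tag{12}
$$

Second, let $g(x)=\mathbb E[e^{-\lambda A};A>x]$. By (6), $g'=-e^{-\lambda x}f\le-n\eta g$ almost everywhere. Hence

$$
g(x)\le e^{-H(x)},\qquad H(x)=n\int_0^x\eta(y)\,dy=\lambda h_{\lambda+\mu}(x).\tag{13}
$$

The function $H$ is convex and increasing, with $H(0)=0$.

Third, by (3), the density $f_L$ of $A_L$ satisfies

$$
e^{\lambda x}f_L(x)=e^{-(1-\lambda)x}\,w^{(n)}(x),\qquad w^{(n)}=\lambda q\,(1+q/n)^{n-1}.\tag{14}
$$

If $\lambda\to\theta>0$, then $w^{(n)}\to w_\theta$ uniformly on $[0,\infty)$.

**Case I: $\theta=0$.** Let $B$ have survival function $e^{-H}$, and put $b=\mathbb EB$. For fixed $\varepsilon>0$, Fatou's lemma gives

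$$
H(\varepsilon/\lambda)=\int_0^{\varepsilon/\lambda}(\varepsilon-\lambda v)e^{-(\lambda+\mu)v}dv\to\infty.
$$

By convexity, $\lambda b\le\varepsilon+\varepsilon/H(\varepsilon/\lambda)$. Hence $\lambda b\to0$.

A nonnegative variable with log-concave survival function and mean $b$ has $k$-th moment at most $k!\,b^k$ [15]. With (13), this gives, for large $n$,

$$
\Delta=\int_0^\infty(xe^{\lambda x})'g(x)\,dx\le\mathbb E[Be^{\lambda B}]\le\frac b{(1-\lambda b)^2}.
$$

For a lower bound, (3) gives $p'+(\lambda+\mu)p=\lambda\mu S\le\lambda\mu$ and $p(0)=0$. Thus $p\le\eta$, and $S\ge1-H/n$. By Bernoulli's inequality,

$$
S^n\ge\bigl((1-H/n)^+\bigr)^n\ge e^{-H}(1-H^2/n).
$$

Substitute $v=H(x)$, for which $dx/dv$ is decreasing. Chebyshev's integral inequality for the measure $e^{-v}dv$ then gives $\int_0^\infty H^2e^{-H}dx\le2b$. Therefore

$$
(1-2/n)\,b\le\Delta_L\le\Delta\le\frac b{(1-\lambda b)^2}.
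$$

So $\Delta\sim\Delta_L$ and $\lambda\Delta_L\to0$.

Reweighting by an increasing function cannot lower a mean, so $\widetilde\Delta\ge\Delta_L$. The moment bound applied to $A_L$ gives $\widetilde\Delta\le\Delta_L/(1-\lambda\Delta_L)^2$. Thus $\widetilde\Delta\sim\Delta_L$ as well.

**Case II: $0<\theta<1$.** By (14), $\widetilde\Delta\to F(\theta)$. By (12), $\Delta$ is bounded, so Lemma 1(b) gives

$$
\mathbb P(z_j<A)\le\mathbb E[1-e^{-\mu A}]\le\Delta/n=O(1/n).
$$

The integrand in (5) lies in $[0,1]$. Replacing $z_j$ by $A$ there shows that, uniformly in $x$,

$$
f(x)=(e^{\lambda x}-1)g(x)+O(1/n),\qquad g'(x)=-(1-e^{-\lambda x})g(x)+O(1/n).
$$

Take any subsequence along which $g(0)$ converges, say to $c$. Solving the second equation and substituting into the first gives

$$
f(x)\to c\,e^{-(1-\theta)x}w_\theta(x)
$$

uniformly on bounded intervals.

To control the tails, use (13) together with

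$$
\mathbb P(A>x)=e^{\lambda x}g(x)+\lambda\int_x^\infty e^{\lambda y}g(y)\,dy,\qquad H(x)\ge\frac{\lambda x}{\lambda+\mu}-\frac1\lambda.
$$

Since $\lambda/(\lambda+\mu)\to1>\theta$, the tails have a common exponential bound for large $n$. Hence the limit of $f$ is a probability density, which determines $c$, and the means converge. Thus $\Delta\to F(\theta)$.

**Case III: $\theta=1$.** By (11) and the proof of (7), for every $x>0$,

$$
\pi_1\le\mathbb P(A\le x)+e^{-\lambda x}\le(1-\lambda)x+e^{-\lambda x}.
$$

Hence $\pi_1\to0$, and $J\to0$ by dominated convergence. Now (12) gives $(1-\lambda)\Delta\to1$.

For $\widetilde\Delta$, substitute $y=(1-\lambda)x$ in (14). The functions $w^{(n)}(y/(1-\lambda))$ are uniformly bounded and tend to the constant $e$ for each $y>0$. So $(1-\lambda)\widetilde\Delta\to1$. ∎

Every fixed load falls under the first case of (10). Thus FCFS with purging asymptotically attains the LCFS value of [2, Theorem 1], even at a load for which each FCFS queue alone would be unstable.

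### B. Optimal Arrival Rate

We next optimize the arrival rate, with and without purging. Call a sequence of loads $\rho_n$ *asymptotically optimal* if its average AoI, divided by the infimum over all loads, tends to $1$.

**Theorem 2.** *Consider $n\to\infty$ homogeneous FCFS servers with fixed service rate $\mu$.*

*(a) With purging,*

$$
\inf_\rho\Delta\sim\frac{F^*}{n\mu},\qquad F^*=\min_{0<\theta<1}F(\theta).
$$

*For asymptotically optimal loads, every limit point of $\rho_n/n$ lies in $(0,1)$ and minimizes $F$.*

*(b) Without purging, the infimum of the average AoI is asymptotic to $\sqrt{2\pi}/(\mu\sqrt n)$. Asymptotically optimal loads tend to $1/2$.*

*Proof.* (a) Again take $n\mu=1$. Since $p(x)\le\eta(x)\le\lambda\mu x$, a union bound gives $\mathbb P(A_L\le x)\le\lambda x^2/2$. Together with $\Delta\ge\Delta_L$ and (12), this shows that

$$
\Delta\ge\max\Bigl\{\frac1{2\sqrt\lambda},\ \frac1{1-\lambda}\Bigr\}.
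$$

So any sequence with bounded $\Delta$ keeps $\lambda$ in a compact subset of $(0,1)$. By (10), the continuous function $F$ obeys the same lower bound, so it attains its minimum. Both claims now follow from (10) along convergent subsequences.

(b) Take $\mu=1$. Without purging, the AoI is the minimum of the ages of $n$ independent M/M/1 queues. For $\rho\ge1$ it is infinite, by Lemma 2 with $n=1$.

For $\rho<1$, let $R$ be the survival function of the age of one queue. That age is at most $x$ only if some update was both generated and delivered in the last $x$ time units. Stationary system times are $\mathrm{Exp}(1-\rho)$, so counting such updates gives

$$
1-R(x)\le\rho\int_0^x\bigl(1-e^{-(1-\rho)y}\bigr)dy\le\frac{\rho(1-\rho)x^2}2.
$$

Therefore, uniformly in $\rho$,

$$
\int_0^\infty R(x)^ndx\ge\sqrt{\frac2{\rho(1-\rho)}}\int_0^1(1-v^2)^ndv\sim\sqrt{\frac\pi{2n\rho(1-\rho)}}.
$$

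At $\rho=1/2$, the M/M/1 age distribution [7, Appendix A.1] is

$$
R(x)=3e^{-x/2}-(2+x/2)e^{-x}=1-x^2/8+O(x^3).
$$

Laplace's method gives $\int_0^\infty R^n\,dx\sim\sqrt{2\pi/n}$, which matches the lower bound. That bound also forces $\rho_n(1-\rho_n)\to1/4$ for asymptotically optimal loads. ∎

Numerical evaluation, which none of our proofs uses, gives $F^*\approx3.69$ near $\theta=0.37$. For comparison, a single FCFS server with the pooled rate $n\mu$ has minimum average AoI about $3.48/(n\mu)$ [1].

## IV. AoI in Heterogeneous Networks

In this section the number of servers and all rates are arbitrary. We start with stability and the tail of the AoI.

**Theorem 3.** *The network with purging is stable if and only if*

$$
\sum_{j=1}^n\frac{\mu_j}{\lambda_j}>1.\tag{15}
$$

*If (15) fails, then $A=\infty$ almost surely. If it holds, let $\gamma>0$ be the unique solution of*

$$
\sum_{j=1}^n\min\Bigl\{\frac{\lambda_j}\gamma,\ \frac{\mu_j}{\lambda_j+\gamma}\Bigr\}=1.\tag{16}
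$$

*Then $\mathbb P(A\ge x)\ge e^{-\gamma x}$ for all $x\ge0$, and*

$$
\lim_{x\to\infty}\frac1x\ln\mathbb P(A\ge x)=-\gamma.
$$

*Proof.* As a function of $\gamma>0$, the left side of (16) decreases continuously and strictly from $\sum_j\mu_j/\lambda_j$ to $0$. If (15) fails, Lemma 2 applies with $x=\infty$ and every $s>0$. Letting $s\to0$ gives $A=\infty$ almost surely.

If (15) holds, Lemma 2 with $x=\infty$ and $s=\gamma$ gives the lower bound. Lemma 3 gives $\mathbb Ee^{sA}<\infty$ for every $s\in(0,\gamma)$. This proves stability, and Markov's inequality gives the matching upper bound on the tail. ∎

Condition (15) has a simple interpretation. In a long backlog, a delivery by server $j$ advances the monitor's timestamp by $1/\lambda_j$ on average. These advances add over the servers, and their total speed must exceed the speed of time.

For homogeneous servers, (16) gives $\gamma=\min\{n\lambda,\ n\mu-\lambda\}$. This equals the LCFS exponent $n\min\{\lambda,\mu\}$ whenever $\rho\le n/(n+1)$. For fixed $\mu$, it is largest at $\rho=n/(n+1)$.

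The exponent $\gamma$ does not determine the order of the average AoI. For instance, at a fixed load $1/\gamma$ has order $1/n$, while $\Delta$ is at least of order $1/\sqrt n$. Adding one term to the minimum in (16) corrects this for every network.

**Theorem 4.** *Suppose that (15) holds, and let $\sigma>0$ be the unique solution of $\sum_j\psi_j(\sigma)=1$, where*

$$
\psi_j(s)=\min\Bigl\{\frac{\lambda_j}s,\ \frac{\lambda_j\mu_j}{s^2},\ \frac{\mu_j}{\lambda_j+s}\Bigr\}.
$$

*Then the average AoI with purging satisfies*

$$
\frac1{e\sigma}\le\Delta\le\frac8\sigma.
$$

*Proof.* Existence and uniqueness of $\sigma$ follow as for $\gamma$. Choose the time unit so that $\sigma=1$. Lemma 2 with $s=x=1$ gives

$$
\Delta\ge\int_0^1e^{-y}(1-y)\,dy=1/e.
$$

For the upper bound, let $m=\mathbb E(A-1)^+$, which is finite by Theorem 3. Put $m_j=\int_1^\infty(x-1)f_j(x)dx$, so that $\sum_jm_j=m$. Suppose that $m\ge7$. We show that $m_j>m\psi_j(1)$ for every $j$. Summing over $j$ then gives a contradiction.

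**Case I: $\lambda_j\ge1/3$.** By (7) and (8),

$$
m_j\ge\mu_j\frac{\lambda_jm-1-e^{-\lambda_j}}{\lambda_j^2}>\frac{m\mu_j}{1+\lambda_j}\ge m\psi_j(1).
$$

The strict inequality is equivalent to $m>(1+1/\lambda_j)(1+e^{-\lambda_j})$. It holds because the right side is at most $4(1+e^{-1/3})<7$.

**Case II: $\lambda_j<1/3$.** Since $\eta_j$ is increasing, (6) and (8) give $m_j\ge\eta_j(1)h_{\lambda_j}(m)$. For the first factor,

$$
\eta_j(1)\ge\lambda_j(1\wedge\mu_j)\int_0^1e^{-4v/3}dv>0.55\,\psi_j(1).
$$

The first inequality is immediate if $\mu_j\le1$. If $\mu_j>1$, it follows by substituting $v=\mu_jy$ in the definition of $\eta_j$.

For the second factor, $h_\lambda(m)/m=\int_0^\infty(1-v/m)^+e^{-\lambda v}dv$ increases in $m$ and decreases in $\lambda$. Hence

$$
\frac{h_{\lambda_j}(m)}m\ge\frac{h_{1/3}(7)}7=\frac97\Bigl(\frac43+e^{-7/3}\Bigr)>1.83.
$$

Since $0.55\times1.83>1$, we again have $m_j>m\psi_j(1)$.

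We conclude that $m<7$, and so $\Delta\le1+m<8$. ∎

Finally, we compare with LCFS. Purging alone cannot prevent instability if all servers sample too fast. However, a common cap on the sampling rates is enough to come within a constant factor of LCFS.

**Theorem 5.** *Let the rates $\lambda_j,\mu_j>0$ be arbitrary, and let $\Delta_L$ be the average AoI under LCFS at these rates. Let $s>0$ be the unique solution of*

$$
\sum_{j=1}^n\min\Bigl\{\frac{\lambda_j}s,\ \frac{\lambda_j\mu_j}{s^2},\ \frac{\mu_j}s\Bigr\}=1.\tag{17}
$$

*Then FCFS with purging and arrival rates $\lambda_j\wedge(s/2)$ is stable, and its average AoI is at most $26\,\Delta_L$.*

*Proof.* Let $U_j$ be the $j$-th term of (17), so that $U_j\le1$. For the capped rates,

$$
\psi_j(s/2)\ge\min\Bigl\{\frac{2\lambda_j}s,\ 1,\ \frac{4\lambda_j\mu_j}{s^2},\ \frac{\mu_j}s\Bigr\}\ge U_j.
$$

Hence the capped network satisfies (15) and has $\sigma\ge s/2$. By Theorem 4, its average AoI is at most $16/s$.

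Next, the hazard rate of $X_j+Y_j$ at $x$ is at most $\min\{\lambda_j,\mu_j,\lambda_j\mu_jx\}$. To see this, assume by symmetry that $\lambda\ge\mu$ in (3). The hazard rate is $\lambda\mu q/(1+\mu q)$, and we have $q\le x$ and $(\lambda-\mu)q\le1$.

By (2) and (17), the hazard rate of $A_L$ is therefore at most $s$ on $[0,1/s]$. So $\Delta_L\ge(1-1/e)/s$. The claim follows because $16/(1-1/e)<26$. ∎

No such constant exists without purging. For homogeneous servers with $\lambda=n\mu/2$, (12) gives $\Delta_L\le8/(n\mu)$. By Theorem 2(b), FCFS without purging has average AoI of order at least $1/(\mu\sqrt n)$ under any cap.

## V. Conclusion

We analyzed a single-source multiple sensing network in which FCFS servers purge obsolete updates. For Poisson sampling, exponential service and instantaneous feedback, we found the stability region and the tail exponent exactly, and the average AoI up to absolute constant factors. For homogeneous servers, we obtained an asymptotically exact formula in terms of the LCFS age and showed that purging changes the order of the minimum AoI. We did not obtain an exact formula for the average AoI at finite $n\ge2$, and the constants in Theorems 4 and 5 are not optimized. Other open directions are delayed feedback, general service times, and several sources sharing each queue.

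## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Javani, M. Zorgui, and Z. Wang, "Age of information in multiple sensing," arXiv:1902.01975, 2019.

[3] A. Javani, M. Zorgui, and Z. Wang, "Age of information for multiple-source multiple-server networks," arXiv:2106.07247, 2021.

[4] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, "Effect of message transmission path diversity on status age," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, 2016.

[5] R. D. Yates, "Status updates through networks of parallel servers," in *Proc. IEEE ISIT*, 2018.

[6] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[7] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019. arXiv:1804.06139.

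[8] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035, 2023.

[9] L. Rossi, L. Badia, and A. Munari, "Age of information in queueing systems with merging server streams," arXiv:2610.09632, 2026.

[10] N. Akar and S. Ulukus, "Age of information in a single-source generate-at-will dual-server status update system," arXiv:2404.01229, 2024.

[11] Y. A. K. Reddy and T. G. Venkatesh, "Proactive obsolete packet management based analysis of age of information for LCFS heterogeneous queueing system," *IEEE Trans. Mobile Comput.*, 2025.

[12] K. Gardner, S. Zbarsky, S. Doroudi, M. Harchol-Balter, E. Hyytiä, and A. Scheller-Wolf, "Queueing with redundant requests: Exact analysis," *Queueing Systems*, vol. 83, 2016.

[13] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

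[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[15] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975, ch. 4.
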